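# Limits of Two Stage Mechanisms for Selling Multiple Units of Random Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dahlin and Jain gave an efficient two stage auction for selling random generation to load serving entities (LSEs) that each want one unit, and remarked that it extends to multi-unit bids. We determine how far this extension can go in polynomial time. Units are indivisible, and each of $N$ LSEs lists a value curve for delivered units and a cost curve for units promised but not delivered. With concave values and convex costs, efficiency remains computable if one of each LSE's two curves is linear. Otherwise it is strongly NP-hard, even with two units per LSE and uniformly distributed generation. For such bids we give a randomized mechanism that is incentive compatible in expectation and obtains a $1-\varepsilon$ fraction of the optimal expected welfare, for any fixed $\varepsilon>0$. It may leave some power undelivered. If instead costs can be concave, or values convex, then no polynomial time algorithm guarantees an $N^{-1+\varepsilon}$ fraction unless P = NP, even when the other curve is linear. This bound uses numbers of exponential magnitude and polynomial length. It is essentially tight, since selling to a single LSE guarantees $1/N$.

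## I. INTRODUCTION

A wind or solar generator that sells its output a day ahead makes promises it may be unable to keep. When output falls short, some buyers must find replacement power, and their costs of doing so differ. A market for such power has to decide both who receives a promise and whose promise is broken first.

One approach is to offer contracts of varying reliability [2], [3]. In [1], Dahlin and Jain use an auction instead. Each LSE bids a value for one unit and a cost of being de-allocated. The generator ranks the selected LSEs by the sum of these numbers and serves them in that order. The resulting stochastic VCG mechanism is efficient, and is incentive compatible and individually rational in expectation. The authors add, without giving a model or a proof, that it can be extended to multi-unit bids. VCG payments are available on any domain, so the substance of this remark is whether the extended mechanism can be computed.

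Related auctions for larger quantities have treated power as divisible. The model of [4] has linear values and shortfall penalties. In [5], costs are convex and a sequential competitive equilibrium is obtained by duality. The two stage VCG payments of [6] elicit forecasts from producers. For indivisible units, [7] proves welfare lower bounds for buyers who want several units of an unknown supply. There, units are assigned irrevocably as they arrive, and there are no shortfall costs.

In stochastic programming, [8] studies knapsacks with random capacity and a common penalty on overflow. Hardness results for two stage problems with recourse appear in [9] and [10], where the requirements of the individual items are random. In the setting of [1] only one number is random, and the generator sees it before delivering anything.

In this paper, we classify multi-unit bids by whether each of the two curves is linear, concave or convex. The nine classes fall into three groups, shown in Table I. To our knowledge, neither the two lower bounds nor the approximation scheme was previously known. The difficulty comes from the combination of random supply and shortfall costs. If either is absent, dynamic programming solves the problem exactly for arbitrary listed curves.

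Several of our tools are standard. We apply VCG to a fixed range of lotteries, as in [11], [12], and use the insurance payments of [13]. The range combines enumeration with linear programming, as in [14]. Our rounding follows the iterated method of [15], in a randomized form that preserves marginals (see [16]). One reduction treats the edges of a graph as goods, as in [17]. What is new there is that the output levels of a single generator can play the role of these goods.

## II. PRELIMINARIES

### A. The Setting

Generation $W$ takes values in $\{0,\dots,\overline w\}$, with $p_w=\mathbb P(W=w)$. There are $N$ LSEs, each wanting at most $d$ units. The private information of LSE $i$ is a *value curve* $V_i$ and a *cost curve* $C_i$. Both are nondecreasing functions on $\{0,\dots,d\}$ that vanish at zero. Their increments are
$$v_{i,k}=V_i(k)-V_i(k-1),\qquad c_{i,k}=C_i(k)-C_i(k-1).$$
If LSE $i$ is allocated $x$ units in stage 1 and receives $y\le x$ of them in stage 2, its utility is
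$$u_i(x,y)=V_i(y)-C_i(x-y).$$
For $d=1$ this is the model of [1], with nonnegative values and costs.

A *plan* for LSE $i$ is an integer vector $a_i=(x_i,y_{i,0},\dots,y_{i,\overline w})$ with $0\le y_{i,w}\le x_i\le d$. Its expected utility is
$$U_i(a_i)=\sum_w p_w\,u_i(x_i,y_{i,w}).$$
A profile of plans is *feasible* if $\sum_i y_{i,w}\le w$ for every $w$. Its expected social welfare is $SW=\sum_iU_i(a_i)$. We write $\mathrm{OPT}$ for the maximum of $SW$ over feasible profiles.

Unlike [1], this definition allows the generator to de-allocate an LSE while leaving power undelivered. Since $u_i$ is nondecreasing in $y$, this does not change $\mathrm{OPT}$, and our lower bounds hold under either convention. Only the approximation scheme needs this freedom.

The curves and the distribution $p$ are given as explicit lists of rational numbers. In particular, $N$, $d$ and $\overline w$ are bounded by the input size.

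### B. Mechanism Design

A mechanism maps bids $(\hat V_i,\hat C_i)$ to a feasible profile, possibly at random. Hats denote quantities computed from bids. LSE $i$ pays $t_i^d$ day ahead and receives $t_i^r$ in real time, so its payoff is $u_i-t_i^d+t_i^r$. As in [1], transfers may have either sign.

A mechanism is *incentive compatible (IC) in expectation* if truthful bidding maximizes each LSE's expected payoff, whatever the others bid. The expectation is over $W$ and the mechanism's coins. It is *ex post individually rational (IR)* if a truthful LSE's payoff is never negative. It is *efficient* if it attains $\mathrm{OPT}$ under truthful bids.

All our mechanisms use one payment rule. A *range* is a set $\mathcal R$, fixed independently of the bids, whose elements $\omega$ specify a lottery over plans for each LSE. We require two properties:

- The lotteries in each $\omega$ are the marginals of some distribution over feasible profiles.
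- Replacing any one LSE's lottery by the zero plan gives another element of $\mathcal R$.

Let $U_i(\omega)$ be the expected utility of LSE $i$'s lottery. The mechanism chooses $\omega^*\in\mathcal R$ maximizing $\sum_i\hat U_i(\omega)$ and samples a feasible profile with these marginals. With
$$h_i=\max_{\omega\in\mathcal R}\sum_{j\ne i}\hat U_j(\omega),\qquad g_i=\sum_j\hat U_j(\omega^*)-h_i,$$
the payments are
$$t_i^d=\hat V_i(x_i)-g_i,\qquad t_i^r=\hat V_i(x_i)-\hat u_i(x_i,y_{i,W}).\tag{1}$$
Thus $t_i^r$ compensates LSE $i$ for its reported loss from de-allocation. The following fact is standard [12], [13], and is proved in Appendix I for completeness.

**Lemma 1.** For any range on which these maxima are attained, the mechanism with payments (1) is IC in expectation and ex post IR.

## III. THE GENERATOR'S PROBLEM

Call a bid *regular* if its value curve is concave and its cost curve is convex. With regular bids, stage 2 can still be solved by a ranking. Given the allocation $x_i$, the $k$th unit delivered to LSE $i$ raises its utility by
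$$v_{i,k}+c_{i,\,x_i-k+1}.\tag{2}$$
We call this the *priority* of the unit. It is nonnegative and nonincreasing in $k$. It is therefore optimal to rank all allocated units by decreasing priority and deliver those of rank at most $W$.

Write $[w]=\{1,\dots,w\}$. An LSE that holds the set of ranks $B$ has expected utility
$$f_i(B)=\mathbb E\big[V_i(|B\cap[W]|)-C_i(|B\setminus[W]|)\big].$$
Hence, for regular bids, there are disjoint sets of ranks $B_1,\dots,B_N$, each of size at most $d$, with
$$\mathrm{OPT}=\sum_i f_i(B_i).\tag{3}$$

The difference from [1] is that the priorities (2) depend on the stage 1 decision.

*Example 1:* Let $d=2$ and drop the index $i$. If $x=1$, the single unit has priority $v_1+c_1$. If $x=2$, the two units have priorities $v_1+c_2$ and $v_2+c_1$. When $v_1>v_2$ and $c_1<c_2$, a second allocated unit replaces one middle priority by a higher one and a lower one. ∎

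For arbitrary bids, let
$$H_i(x)=\mathbb E\big[u_i(x,\min(x,W))\big]$$
be the expected utility of LSE $i$ when it is allocated $x$ units and has no competitors. Every feasible profile satisfies
$$U_i(a_i)\le H_i(x_i).\tag{4}$$

## IV. LIMITS OF MULTI-UNIT MECHANISMS FOR RANDOM POWER

We first define our mechanism for regular bids. Fix an integer $r\ge2$ and put $w_t=r(r+t-1)$ for $t\ge1$. Let $T$ be the number of indices with $w_t\le\overline w$. Generation levels below $w_1=r^2$ are called *low*. The levels $w\le\overline w$ with $w_t\le w<w_{t+1}$ form *block* $t$.

Let $\mathcal R_r$ be the set of real vectors $(x_i,y_{i,w})$, with $0\le y_{i,w}\le x_i\le d$, that satisfy the following conditions.

- **(R1)** There is a list $o_1,\dots,o_{r^2-1}\in\{0,1,\dots,N\}$ such that $y_{i,w}=|\{j\le w:o_j=i\}|$ for every $i$ and every low level $w$.
- **(R2)** For each $t\le T$, every $y_{i,w}$ is constant on block $t$, and $\sum_i y_{i,w_t}\le w_t-t$.

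A point of $\mathcal R_r$ gives LSE $i$ the lottery
$$\big(\lfloor x_i+\xi\rfloor,\ \lfloor y_{i,0}+\xi\rfloor,\dots,\lfloor y_{i,\overline w}+\xi\rfloor\big),\qquad \xi\text{ uniform on }[0,1).\tag{5}$$
We show below that $\mathcal R_r$ is a range. We call the mechanism with this range and payments (1) `RANGE-VCG`$(r)$.

**TABLE I.** Fraction of $\mathrm{OPT}$ that can be guaranteed in polynomial time, assuming NP ⊄ BPP. The entry $\approx 1/N$ means that $1/N$ is attainable and $N^{-1+\varepsilon}$ is not. Concave and convex curves include linear ones.

| | Linear costs | Convex costs | Concave costs |
|---|---|---|---|
| **Linear values** | $1$ | $1$ | $\approx1/N$ |
| **Concave values** | $1$ | $1-\varepsilon$, but not $1$ | $\approx1/N$ |
| **Convex values** | $\approx1/N$ | $\approx1/N$ | $\approx1/N$ |

**Theorem 1.** In the setting of Section II, the following hold.

1. For regular bids in which at least one of each LSE's curves is linear, there is a polynomial time mechanism that is efficient, IC in expectation and ex post IR.

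2. For regular bids:

   (a) Computing an efficient profile is strongly NP-hard, even if $d=2$ and $W$ is uniform on $\{0,\dots,\overline w\}$. There is no fully polynomial approximation scheme unless P = NP.

   (b) `RANGE-VCG`$(r)$ is IC in expectation and ex post IR. Its expected welfare is at least $(1-1/r)\mathrm{OPT}$. Its expected running time is $(N+1)^{r^2}$ times a polynomial in the input size.

3. Let $\varepsilon>0$.

   (a) Unless P = NP, no polynomial time algorithm guarantees welfare $N^{-1+\varepsilon}\mathrm{OPT}$ for linear values and concave costs. The same is true for convex values and linear costs.

   (b) For arbitrary bids, there is a polynomial time mechanism that is IC in expectation, is ex post IR, and has welfare at least $\mathrm{OPT}/N$.

The lower bounds 2(a) and 3(a) impose no incentive constraints. They also hold for the expected welfare of randomized algorithms, unless NP ⊆ BPP.

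Parts 1 and 3(b) are routine, and are included to show where the lower bounds stop. The instances in 3(a) have polynomial length, but contain exponentially small probabilities and exponentially large values and costs.

## V. PROOF OF THEOREM 1

Subsection A states two lemmas needed for the approximation scheme. The remaining subsections prove the parts of the theorem in order. All lemmas are proved in the Appendices.

### A. The Range $\mathcal R_r$

The first lemma explains the reserve of $t$ units in (R2).

**Lemma 2.** Suppose that each LSE $i$ has a finite lottery $\lambda_i$ with rational probabilities, and that each outcome $a$ carries integers $\ell_1(a),\dots,\ell_T(a)$. Suppose that, for all $i$ and $t$, the values of $\ell_t$ on the support of $\lambda_i$ differ by at most one. Then one can sample $(a_1,\dots,a_N)$ in expected polynomial time so that each $a_i$ has law $\lambda_i$ and, with probability one,
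$$\sum_i\ell_t(a_i)\le\sum_i\mathbb E_{\lambda_i}[\ell_t]+t\qquad(t=1,\dots,T).$$

The second lemma shows that this reserve costs little.

**Lemma 3.** For regular bids, $\mathcal R_r$ contains an integer point with welfare at least $(1-1/r)\mathrm{OPT}$.

### B. Proof of Part 1

Replace LSE $i$ by $d$ single-unit copies, with values and costs $(v_{i,k},c_{i,k})$ for $k=1,\dots,d$. Suppose that $x$ copies are allocated and $y$ of them are served. By regularity, their total utility is at most $u_i(x,y)$.

Equality can be achieved by allocating copies $1,\dots,x$. If $C_i$ is linear, we serve the first $y$ of them. If $V_i$ is linear, we serve the last $y$. The two markets therefore have the same optimum, and merging the copies in an optimal profile gives an optimal profile.

A copy $(v,c)$ with rank $j$ contributes $(v+c)\mathbb P(W\ge j)-c$. The single-unit market is thus a maximum weight matching of copies to ranks. The numbers $h_i$ are computed in the same way. Lemma 1, applied to the range of all feasible profiles, completes the proof. ∎

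### C. Proof of Part 2(a)

We reduce from three-dimensional matching, which is NP-complete [18]. The elements $1,\dots,3n$ are divided into three consecutive groups $E_1,E_2,E_3$ of size $n$. We are given $N$ triples in $E_1\times E_2\times E_3$, and must decide whether some of them cover each element exactly once. We may assume that every element occurs in a triple. After duplicating all triples, we may assume that every element occurs at least twice.

*Generation and prices.* Let $b_e=1$ for $e\in E_1\cup E_3$. For $e\in E_2$, let $b_e$ be one less than the number of triples containing $e$. Put
$$m_e=b_1+\dots+b_e,\qquad m_0=0,\qquad \overline w=m_{3n},\qquad Q=\overline w+1.$$
Let $W$ be uniform on $\{0,\dots,\overline w\}$. Assign to element $e$ the priority
$$\gamma(e)=6nQ+1+2(3n-e).$$
For $1\le w\le\overline w$, define positive auxiliary prices
$$\pi_w=\begin{cases}\gamma(e)&\text{if }m_{e-1}<w<m_e,\\ \gamma(e)-1&\text{if }w=m_e<\overline w,\\ 1&\text{if }w=\overline w,\end{cases}$$
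and let
$$\phi(\gamma)=\frac1Q\sum_{w=1}^{\overline w}(\gamma-\pi_w)_+ .$$
The function $\phi$ is nondecreasing, has all slopes less than one, and satisfies $\phi(0)=0$. The term $w=\overline w$ shows that $\phi(\gamma(e))\ge 6n$ for every $e$.

*Bids.* Each triple becomes an LSE with $d=2$. Let $\gamma^+>\gamma^0>\gamma^-$ be the priorities of its three elements, and set
$$c_2=\phi(\gamma^+)-\phi(\gamma^0)+\phi(\gamma^-),\qquad c_1=c_2-(\gamma^+-\gamma^0),$$
$$v_1=\gamma^0-c_1,\qquad v_2=\gamma^--c_1.$$
Since $\gamma^+-\gamma^0<6n$, the properties of $\phi$ give
$$0<c_1<\phi(\gamma^-)<\gamma^-.\tag{6}$$
Hence $v_1>v_2>0$ and $c_2>c_1>0$, so the bid is regular.

By Example 1, an allocation of one unit has priority $\gamma^0$. An allocation of two units has priorities $\gamma^+$ and $\gamma^-$. Label each allocated unit by the element whose priority it carries.

*An upper bound on welfare.* Define the *surplus* of a plan with $y_{i,0}=0$ as
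$$U_i(a_i)-\frac1Q\sum_{w\ge1}\pi_wy_{i,w}.$$
For fixed $x_i$, surplus is maximized exactly when, at each level $w\ge1$, units of priority above $\pi_w$ are delivered and units of priority below $\pi_w$ are not. For $x_i=0,1,2$, the respective maxima are
$$0,\qquad \phi(\gamma^0)-c_1,\qquad \phi(\gamma^+)+\phi(\gamma^-)-c_1-c_2.$$
The last two are equal by the choice of $c_2$. Their common value $s_i$ is positive by (6). Every feasible profile therefore satisfies
$$SW\le\Theta:=\sum_is_i+\frac1Q\sum_{w\ge1}\pi_w\,w.$$
Equality holds if and only if every plan has surplus $s_i$ and $\sum_iy_{i,w}=w$ for every $w$.

*Equality gives a matching.* Suppose $SW=\Theta$. Then every $x_i$ is $1$ or $2$. At level $w=m_e$, the units with label at most $e$ have priority above $\pi_w$, and all other units have priority below it. So exactly $m_e$ allocated units have label at most $e$. Taking differences, exactly $b_e$ units have label $e$.

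For $e\in E_1\cup E_3$, this says that exactly one triple containing $e$ receives two units. For $e\in E_2$, it says that all but one of the triples containing $e$ receive one unit. The triples that receive two units therefore cover each element exactly once.

*A matching gives equality.* Allocate two units to each triple of the matching and one unit to every other triple. Then exactly $b_e$ units have label $e$. At level $w$, deliver the first $w$ units in increasing order of label. Every delivered unit has priority at least $\pi_w$, and every other unit has priority at most $\pi_w$. Hence $SW=\Theta$.

All values and costs are polynomially bounded multiples of $1/Q$, so the problem is strongly NP-hard. Moreover, $\Theta$ is polynomially bounded, and both $\Theta$ and all welfare values are multiples of $Q^{-2}$. An algorithm with guarantee $1-1/(2Q^2\Theta)$ therefore attains $\Theta$ whenever a matching exists. If the guarantee is in expectation, it does so with probability at least $1/2$, by Markov's inequality. ∎

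The same construction shows that clearing prices, which exist in the divisible convex model of [5], can fail to exist here.

*Example 2:* Take the triples $(1,3,5)$, $(1,4,6)$, $(2,3,6)$ and $(2,4,5)$. This gives four regular LSEs, with $W$ uniform on $\{0,\dots,6\}$. Any two of the triples intersect, so $\mathrm{OPT}<\Theta$.

Now let each LSE use its surplus maximizing plans with $x_i=1$ and $x_i=2$, each with probability $1/2$. Each label occurs once in expectation. Expected deliveries at level $w$ are then $w$, and expected welfare is $\Theta$.

Suppose that some nonnegative prices for delivery at each level cleared the market. That is, some feasible profile maximizes every LSE's surplus at those prices and exhausts supply wherever the price is positive. Summing surpluses shows that this profile has welfare at least that of the lotteries above. This contradicts $\mathrm{OPT}<\Theta$. ∎

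### D. Proof of Part 2(b)

*Feasibility.* Each outcome of (5) is a plan, and there are at most $T+2$ distinct outcomes. Deliveries at low levels are integers by (R1), so rounding leaves them unchanged, and they are feasible.

Let $\ell_t(a_i)$ be the delivery of plan $a_i$ on block $t$. Under (5), it is the floor or ceiling of $y_{i,w_t}$ and has mean $y_{i,w_t}$. By Lemma 2 and (R2), we can couple the lotteries so that total deliveries on block $t$ never exceed $w_t$. The sampled profile is then always feasible.

Setting one LSE's coordinates to zero preserves (R2). It also preserves (R1), once that LSE's entries in the list are replaced by $0$. Thus $\mathcal R_r$ is a range.

*Optimization.* Extend $V_i$ and $C_i$ to $[0,d]$ by linear interpolation. For real $0\le y\le x\le d$, the variable $\lfloor y+\xi\rfloor$ is the floor or ceiling of $y$ and has mean $y$. Likewise, $\lfloor x+\xi\rfloor-\lfloor y+\xi\rfloor$ is the floor or ceiling of $x-y$ and has mean $x-y$. Consequently, for every pair of curves, the lottery (5) has expected utility exactly
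$$U_i(\omega)=\sum_wp_w\big[V_i(y_{i,w})-C_i(x_i-y_{i,w})\big].$$

For regular bids this function is concave and piecewise linear. Once the list in (R1) is fixed, maximizing $\sum_i\hat U_i$ is a linear program of polynomial size. The same holds for each $h_i$. There are fewer than $(N+1)^{r^2}$ lists, which gives the running time.

Lemma 1 gives the incentive properties, and Lemma 3 gives the welfare guarantee. ∎

### E. Proof of Part 3

For 3(b), take as the range all feasible profiles in which at most one LSE has a nonzero plan. Its optimum is $\max_{i,x}H_i(x)$, which is at least $\mathrm{OPT}/N$ by (4). Lemma 1 applies.

For 3(a), we use the following theorem of Zuckerman [19]. For every $\varepsilon>0$, it is NP-hard to approximate the size $\alpha$ of a largest independent set of an $N$-vertex graph within a factor $N^{1-\varepsilon}$.

Take a graph whose edges are numbered $1,\dots,m$, with $m\ge1$. Each vertex becomes an LSE, and edge $e$ becomes the generation level $W=e$. Put
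$$d=m+1,\qquad L=8d,\qquad \eta=L^{-3m-1},\qquad K=L^{3m+2}.$$
The support of $W$ is $\{0,1,\dots,m\}\cup\{Nd\}$. For $1\le e\le m$, let
$$p_e=\eta L^{1-3e},\qquad \delta_{i,e}=\begin{cases}L^{3e}/\eta&\text{if }i\text{ is an endpoint of }e,\\ L^{3e-2}/\eta&\text{otherwise.}\end{cases}$$
Let $\delta_{i,d}=K/\eta$ and $D_i(y)=\sum_{k\le y}\delta_{i,k}$.

Each increment $\delta_{i,k+1}$ is at least $L\delta_{i,k}$. So $D_i$ is convex and $D_i(y)\le2\delta_{i,y}$ for $y\ge1$. It follows that
$$p_e\delta_{i,e}=L\ \text{ if $i$ is an endpoint of $e$},\qquad p_eD_i(e)\le 2/L\ \text{ otherwise}.\tag{7}$$
Put $q=\eta+\sum_{e=1}^mp_e$. Summing the geometric series gives
$$\sum_{e=1}^mp_e\le 2\eta/L^2.\tag{8}$$

We complete the instance in one of two ways.

*Case 1 (linear values, concave costs):* Let $p_0=\eta$ and $p_{Nd}=1-q$. Let $V_i(y)=\theta_iy$ and $C_i(z)=D_i(d)-D_i(d-z)$.

*Case 2 (convex values, linear costs):* Let $p_0=1-q$ and $p_{Nd}=\eta$. Let $V_i(y)=D_i(y)$ and $C_i(z)=\theta_iz$.

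In each case, $\theta_i$ is the unique number for which $H_i(d)=1$. All numbers have polynomially many bits. In both cases,
$$u_i(d,y)-u_i(d,0)=\theta_iy+D_i(y).\tag{9}$$

**Lemma 4.** In both cases, $0<\theta_i\le K/m$, and $H_i(x)\le0$ for all $x<d$.

*A feasible profile gives an independent set.* Let $I$ be the set of LSEs with positive expected utility. By (4) and Lemma 4, every $i\in I$ has $x_i=d$ and $U_i\le1$.

Suppose that $i\in I$ is an endpoint of $e$ and $y_{i,e}<e$. Then (7) and (9) give
$$U_i\le H_i(d)-p_e\delta_{i,e}=1-L<0,$$
a contradiction. So every $i\in I$ receives the entire output at each level corresponding to one of its edges. Two adjacent vertices cannot both do so. Hence $I$ is independent and
$$SW\le|I|.\tag{10}$$

*An independent set gives a feasible profile.* Given an independent set $I$, allocate $d$ units to each member and nothing to the other LSEs. At level $Nd$, deliver all allocated units. At level $e$, deliver the entire output to the endpoint of $e$ in $I$, if there is one.

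Relative to $H_i(d)=1$, a member $i$ loses only its deliveries at levels $e$ of which it is not an endpoint. By (7)–(9), Lemma 4 and the identity $\eta K=L$, this loss is at most
$$K\sum_{e=1}^mp_e+\frac{2m}L\le\frac2L+\frac{2m}L=\frac14.$$
Therefore $\mathrm{OPT}\ge\frac34\alpha$.

By (10), an algorithm with guarantee $N^{-1+\varepsilon}$ finds an independent set of size at least $\rho\alpha$, where $\rho=\frac34N^{-1+\varepsilon}$. For large $N$ we have $\rho\ge N^{-1+\varepsilon/2}$, so this implies P = NP.

If the guarantee is in expectation, then $\mathbb E|I|\ge\rho\alpha$, while $|I|\le\alpha$ always. Hence $|I|\ge\rho\alpha/2$ with probability at least $\rho/2$. Repeating the algorithm $O(N)$ times gives NP ⊆ BPP. ∎

## VI. CONCLUSIONS

The multi-unit extension suggested in [1] depends sharply on the shape of the bids. Diminishing values alone, or increasing marginal shortfall costs alone, leave the problem a matching. Together they make exact efficiency NP-hard and can eliminate clearing prices, although a truthful approximation scheme remains. Economies of scale in replacing lost power are much more damaging. In the worst case, they leave no tractable mechanism substantially better than selling to one buyer.

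We leave two questions open. The first is whether strong inapproximability persists when all values, costs and probabilities are ratios of polynomially bounded integers. The second is whether regular bids admit a truthful polynomial time approximation scheme that is deterministic, or one that never leaves power undelivered during a shortfall.

## APPENDIX I. PROOF OF LEMMA 1

Under (1), the expected net payment of LSE $i$ is $\hat U_i(\omega^*)-g_i$. Its expected payoff is therefore
$$U_i(\omega^*)+\sum_{j\ne i}\hat U_j(\omega^*)-h_i.$$
The term $h_i$ does not depend on its bid. A truthful bid makes the mechanism maximize the remaining terms over $\mathcal R$. This proves IC in expectation.

A truthful LSE has payoff exactly $g_i$ in every realization. Take an element of $\mathcal R$ attaining $h_i$ and give LSE $i$ the zero plan. The result lies in $\mathcal R$ and has reported welfare $h_i$. Hence $g_i\ge0$. ∎

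## APPENDIX II. PROOF OF LEMMA 2

We modify the lotteries at random until each is a point mass. Call an LSE *undecided* if its current lottery has at least two outcomes with positive probability. We run phases $t=T,T-1,\dots,0$. Phase $t$ repeats the following step while more than $t$ LSEs are undecided.

Suppose that $k>t$ LSEs are undecided. Their lotteries have at least $2k$ positive entries in total. We seek a perturbation $z$ of these entries that preserves the total mass of each lottery and the $t$ sums
$$\sum_i\mathbb E_{\lambda_i}[\ell_1],\ \dots,\ \sum_i\mathbb E_{\lambda_i}[\ell_t].$$
These are $k+t<2k$ homogeneous linear equations, so there is a nonzero solution $z$. It has entries of both signs.

Let $\beta^+,\beta^->0$ be the largest numbers for which $\lambda+\beta^+z$ and $\lambda-\beta^-z$ are nonnegative. Move to the first vector with probability $\beta^-/(\beta^++\beta^-)$, and to the second otherwise.

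Each step preserves the expectation of $\lambda$ and sets at least one more entry to zero. The number of steps is therefore at most the total size of the supports. After phase $0$, every lottery is a point mass. Since expectations were preserved, the final outcomes have the required marginals.

Fix $t\ge1$. The sum $\sum_i\mathbb E_{\lambda_i}[\ell_t]$ is unchanged through the end of phase $t$. At that time, at most $t$ LSEs are undecided. Only their lotteries change afterwards, and their supports only shrink. Each of them therefore changes the sum by at most one, which gives the stated bound.

Finally, the equations for $z$ have integer coefficients that do not involve the current probabilities. We may thus take $z$ to be an integer vector of polynomial length. A step multiplies the common denominator of the probabilities by at most one entry of $z$. All numbers keep polynomial length, and the required coins can be simulated in expected polynomial time. ∎

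## APPENDIX III. PROOF OF LEMMA 3

Take the sets $B_i$ from (3). A concave function of the number of elements in a fixed set is submodular. Since $V_i$ and $-C_i$ are concave, $f_i$ is submodular on the subsets of $B_i$. Also $f_i(\emptyset)=0$.

Let $Z_1,\dots,Z_r$ be the residue classes of the ranks modulo $r$. Submodularity gives
$$f_i(B_i)-f_i(B_i\setminus Z_k)\le f_i\big(B_i\cap(Z_1\cup\dots\cup Z_k)\big)-f_i\big(B_i\cap(Z_1\cup\dots\cup Z_{k-1})\big).$$
The right side telescopes to $f_i(B_i)$ when summed over $k$. Summing also over $i$, we find a class $Z_k$ for which the sets $B_i'=B_i\setminus Z_k$ satisfy
$$\sum_if_i(B_i')\ge(1-1/r)\,\mathrm{OPT}.$$

Set $x_i=|B_i'|$ and
$$y_{i,w}=\begin{cases}|B_i'\cap[w]|&\text{if $w$ is low},\\ |B_i'\cap[w_{t+1}]|&\text{if $w$ is in block }t.\end{cases}$$
Condition (R1) holds with $o_j=i$ when $j\in B_i'$, and $o_j=0$ when no such $i$ exists.

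The set $[w_{t+1}]$ contains exactly $w_{t+1}/r=r+t$ members of $Z_k$. Hence
$$\sum_iy_{i,w_t}\le w_{t+1}-(r+t)=w_t-t,$$
which is (R2).

At every level, $y_{i,w}\ge|B_i'\cap[w]|$. Since $u_i$ is nondecreasing in deliveries, this point has welfare at least $\sum_if_i(B_i')$. ∎

## APPENDIX IV. PROOF OF LEMMA 4

We have $D_i(m)\le 2K/(\eta L^2)$. By (8), $q\le\eta(1+2/L^2)\le 1/L$. Therefore
$$qD_i(d)\le K(1+2/L^2)^2\le K(1+5/L^2).$$
Since $1\le K/L^2$ and $m/d=1-8/L$, it follows that
$$\frac{1+qD_i(d)}{d(1-q)}\le\frac Km\cdot\frac{(1-8/L)(1+6/L^2)}{1-1/L}\le\frac Km.\tag{11}$$
Clearly $H_i(0)=0$, so let $1\le x\le m$.

*Case 1:* The equation $H_i(d)=1$ gives
$$\theta_i=\frac{1+\mathbb E\,C_i((d-W)_+)}{\mathbb E\min(d,W)}>0.$$
A shortfall occurs with probability $q$ and costs at most $D_i(d)$. The denominator is at least $d(1-q)$. So $\theta_i\le K/m$ by (11).

When $W=0$, an allocation of $x$ units costs at least $C_i(1)=K/\eta$. Since $p_0=\eta$,
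$$H_i(x)\le\theta_im-K\le0.$$

*Case 2:* The equation $H_i(d)=1$ gives
$$\theta_i=\frac{\mathbb E\,D_i(\min(d,W))-1}{\mathbb E(d-W)_+}.$$
The expectation in the numerator lies between $K$ and $qD_i(d)$. The denominator lies between $d(1-q)$ and $d$. So $\theta_i\le K/m$ by (11), and
$$\theta_i\ge\frac{K-1}d\ge\frac{4K}L>0.$$

An allocation of $x$ units yields value at most $D_i(m)$, and does so only when $W>0$. This event has probability $q\le2\eta$. When $W=0$, which has probability at least $1/2$, the allocation costs at least $\theta_i$. Hence
$$H_i(x)\le 2\eta D_i(m)-\frac{\theta_i}2\le\frac{4K}{L^2}-\frac{2K}L<0.\qquad∎$$
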